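\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\assign}{\coloneqq}
\newcommand{\Meff}{M_{\mathrm{eff}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Deterministic Dynamics from Batches of Unpaired Points:\\ Sharp Rates and the Lipschitz Threshold}
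\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many tracked particles a batch of untracked particles is worth when the dynamics is deterministic. An unknown $\alpha$-H\"older map of the $d$-torus that preserves the uniform measure is observed through $N$ independent batches, each consisting of $M$ random points and their images in unknown order. We prove that the minimax $L^1$ risk has order
\[
\big(N\min\{M,\,N^{\alpha/(1-\alpha)}\}\big)^{-\alpha/d}
\]
for all $N$ and $M$, without logarithmic factors. For Lipschitz maps the minimum equals $M$. A single pair of unlabelled snapshots then determines the dynamics at the same rate as fully tracked particles. This rate is attained in polynomial time, also on fractal state spaces and under small localization errors. For every $\alpha<1$, in contrast, the value of a batch saturates, and no fixed number of batches permits consistent estimation, however large they are. The lower bound rests on an exponential moment estimate for a Fredholm determinant associated with two independent random measure-preserving maps.
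\end{abstract}

%------------------------------------------------------------------
\section{Introduction}\label{sec:intro}
%------------------------------------------------------------------
Let $T$ be an unknown $\alpha$-H\"older map on a $d$-dimensional domain, where $\alpha\in(0,1]$. From $n$ pairs $(x_j,T(x_j))$ with independent uniform inputs, nearest-neighbour interpolation recovers $T$ with a mean error of order $n^{-\alpha/d}$, and this order is optimal. We ask what becomes of this rate when inputs and outputs are recorded in groups, and it is not known which output belongs to which input.

\paragraph{Dynamical systems with indistinguishable particles.}
If $T$ is the evolution of a system over one time step, then its transfer operator $u\mapsto T_\#(u\cdot\mu)$ describes the transport of densities. It underlies the computation of almost invariant and coherent sets \cite{DJ99,F13}. In particle imaging, however, the tracers look alike, and at high density they are hard to follow from one frame to the next \cite{A91}. Beier, Bi, Sarrazin, Schmitzer and Steidl \cite{BBSSS24} proposed the following observation model, which we state for a deterministic system.

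\begin{assumption}[Unpaired batches]\label{asp:main}
Let $T:\X\to\Y$ and let $\mu$ be a probability measure on $\X$. The inputs $X^i_j$, $i=1,\dots,N$, $j=1,\dots,M$, are independent with law $\mu$, and $Y^i_j\assign T(X^i_j)$. The data of batch $i$ are $(X^i_j,Y^i_{\sigma^i(j)})_{j=1}^M$, where the unobserved permutations $\sigma^i$ are uniform and independent of each other and of the inputs.
\end{assumption}

In \cite{BBSSS24}, the joint law is estimated by a pseudo-likelihood over entropic transport kernels, and a $\Gamma$-convergence result is proved for $N\to\infty$. How much information a batch contains is left as an open problem. The main dynamical example of that paper, the double gyre, is deterministic and preserves area. For such systems both marginals are uniform whatever $T$ is, so all information lies in the random fluctuations of the two clouds. A single batch is regarded there as severely underdetermined, and in \cite{KLNS21} the ambiguity is resolved by an optimal transport prior.

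\paragraph{The value of a batch.}
We solve this problem for measure-preserving H\"older and Lipschitz maps. Up to constant factors, a batch is worth
\begin{equation}\label{eq:meff}
\Meff\assign
\begin{cases}
M & \text{if } \alpha=1,\\
\min\{M,\,N^{\alpha/(1-\alpha)}\} & \text{if } \alpha<1
\end{cases}
\end{equation}
tracked pairs, in the sense that the minimax risk has order $(N\Meff)^{-\alpha/d}$. For Lipschitz systems such as the double gyre, losing the labels therefore costs only a constant factor, even if $N=1$. The map need not be close to the identity, monotone, differentiable or invertible. The Lipschitz condition cannot be relaxed to any H\"older condition. For $\alpha<1$, labels are dispensable precisely up to batch sizes of order $N^{\alpha/(1-\alpha)}$, and further particles do not improve the rate, although the data are free of noise.

\paragraph{Broken samples and regression without correspondence.}
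A single batch is a broken sample in the sense of DeGroot, Feder and Goel \cite{DFG71}. Bai and Hsing \cite{BH05} showed that it cannot be distinguished consistently from independent data if the joint law has a square-integrable density and maximal correlation below one. Jiao, Wu and Xu \cite{JWX25} proved the converse. These results concern a known joint law, and \cite{GWX26} treats detection for an unknown linear relation. For many batches, Bi, Schmitzer and Stier \cite{BSS26} obtained a parametric rate in $N$, uniformly in $M$, for families of bounded densities. In our setting there is no density and the unknown is infinite-dimensional.

Work on regression without correspondence mostly assumes a linear map \cite{HSS17} or a monotone or cyclically monotone one \cite{RW19,SS22}. In the latter case the marginals determine the map. Likewise, the minimax rates for unlabelled snapshots in \cite{LCW26} concern the optimal transport map between the marginals, which is the identity for every system in our class. A related geometric question, the least distortion of a bijection between two random point sets, is studied in \cite{BBTZ26}.

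\paragraph{Outline of the paper.}
Section~\ref{sec:notation} fixes notation and quotes the inequalities we use. The main theorem is stated in Section~\ref{sec:risk}. In Section~\ref{sec:upper}, we construct two estimators. The first uses rare tight clusters of particles as landmarks, and the second correlates particle counts across batches. Section~\ref{sec:lower} contains the lower bounds, for which we build a random measure-preserving map by folding and stirring on all scales. The determinant estimate on which they depend is proved in Appendix~\ref{sec:app}. Open questions are collected in Section~\ref{sec:conclusion}.

%------------------------------------------------------------------
\section{Notation}\label{sec:notation}
%------------------------------------------------------------------
We write $[n]\assign\{1,\dots,n\}$. In every metric space, $|x-x'|$ is the distance and $B(x,r)$ the closed ball. The torus $\T^d=\R^d/\Z^d$ carries the flat distance and the uniform probability measure $\ell$. For maps of $\T^d$ we put $\|T-T'\|_{L^1}\assign\int|T(x)-T'(x)|\diff x$. If $1/h\in\N$, an \emph{$h$-cell} is a closed cube of the grid $h\Z^d$. The positive constants $c,C$ may change from line to line. They may depend on $d$, $\alpha$, $L$ and other quantities declared fixed, but never on $N$, $M$, $T$ or a scale. The constants $c_d,C_d$ depend on $d$ only.

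Let $L^2_0$ be the space of functions in $L^2(\ell)$ with mean zero, and let $U_Gf\assign f\circ G$. For an operator $A$, we denote by $\|A\|$ its norm and by $\|A\|_q$ its Schatten norm, and we set $\re A\assign(A+A^*)/2$. A nonnegative kernel is \emph{doubly stochastic} if it integrates to one in each variable. For $r>0$, define
\[
\mathcal D_r(f)\assign(2r)^{-d}\int_{[-r,r]^d}\int_{\T^d}|f(x+v)-f(x)|^2\diff x\diff v ,
\]
and let $D_r$ be the Fourier multiplier with symbol $\min\{1,r|\xi|\}$, $\xi\in\Z^d$. It is invertible on $L^2_0$. Parseval's identity gives
\begin{equation}\label{eq:dirichlet}
c_d\|D_rf\|^2\le\mathcal D_r(f)\le C_d\|D_rf\|^2,
\qquad
\|D_rf\|\le\|D_{\lambda r}f\|\le\lambda\|D_rf\|\quad(\lambda\ge1).
\end{equation}

We use three known inequalities. First, let $\zeta=(\zeta_i)$ be a finite family of independent random variables and $\mathcal A$ a measurable set of its possible values. Put $d_T(\zeta,\mathcal A)^2\assign\min_\lambda\sum_i\lambda(\{\tilde\zeta:\tilde\zeta_i\ne\zeta_i\})^2$, where $\lambda$ ranges over the finitely supported probability measures on $\mathcal A$. Talagrand's inequality \cite[Thm.~4.1.1]{T95} states that
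\begin{equation}\label{eq:talagrand}
\PP(\zeta\in\mathcal A)\;\E\exp\big(d_T(\zeta,\mathcal A)^2/4\big)\le1 .
\end{equation}
Second, for independent centred random operators $Z_i$ and $2\le q<\infty$, symmetrization and the noncommutative Khintchine inequality \cite{LP86} give
\begin{equation}\label{eq:khintchine}
\E\Big\|\sum_iZ_i\Big\|_q\le C_q\,\E\Big[\Big\|\Big(\sum_iZ_iZ_i^*\Big)^{1/2}\Big\|_q+\Big\|\Big(\sum_iZ_i^*Z_i\Big)^{1/2}\Big\|_q\Big].
\end{equation}
Third, the Ostrowski--Taussky inequality \cite[Sec.~7.8]{HJ13} says that $|\det A|\ge\det\re A$ for a matrix $A$ with positive definite $\re A$. For standard facts on Schatten classes and Fredholm determinants, we refer to \cite{S05}.

%------------------------------------------------------------------
\section{Minimax risk}\label{sec:risk}
%------------------------------------------------------------------
\begin{definition}[Hypothesis class and risk]
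Let $\mathcal H^\alpha_L$ be the set of maps $T:\T^d\to\T^d$ with $T_\#\ell=\ell$ and $|T(x)-T(x')|\le L|x-x'|^\alpha$ for all $x,x'$. Under Assumption~\ref{asp:main} with $\mu=\ell$, the {\rm minimax risk} is
\[
\mathcal R(N,M)\assign\inf_{\hat T}\,\sup_{T\in\mathcal H^\alpha_L}\E\|\hat T-T\|_{L^1},
\]
where the infimum is taken over all estimators.
\end{definition}

Tracked data correspond to $M=1$. The following theorem is our main result.

\begin{theorem}[Value of a batch]\label{thm:main}
Let $d\ge1$ and $\alpha\in(0,1]$. There is $L_0=L_0(d,\alpha)$ such that for every $L\ge L_0$ and all $N,M\ge1$,
\[
c\,(N\Meff)^{-\alpha/d}\le\mathcal R(N,M)\le C\,(N\Meff)^{-\alpha/d},
\]
with $\Meff$ from \eqref{eq:meff} and constants depending only on $d$, $\alpha$ and $L$.
\end{theorem}

The upper bound follows from Theorem~\ref{thm:lip} and Proposition~\ref{prop:holder}. The lower bound follows from Proposition~\ref{prop:paired} and Theorem~\ref{thm:saturation}, because for $\alpha<1$,
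\[
(N\Meff)^{-\alpha/d}=\max\big\{(NM)^{-\alpha/d},\,N^{-\alpha/(d(1-\alpha))}\big\}.
\]

\begin{remark}[Estimation of transfer operators]
Let $\mathcal Tu\assign T_\#(u\cdot\ell)$, and measure errors in the operator norm from $L^\infty(\ell)$ to the signed measures with the bounded Lipschitz norm. The distance between the operators of $T$ and $T'$ is then the supremum of $\int|f\circ T-f\circ T'|\diff\ell$ over $1$-Lipschitz $f$ with $|f|\le1$. It is at most $\|T-T'\|_{L^1}$. Testing with $\cos(2\pi y_a)/2\pi$ and $\sin(2\pi y_a)/2\pi$, $a\in[d]$, shows that it is at least $c_d\|T-T'\|_{L^1}$. An arbitrary estimate of $\mathcal T$ can be replaced by an almost closest operator from the class. Hence Theorem~\ref{thm:main} also gives the minimax rate for the transfer operator.
\end{remark}

%------------------------------------------------------------------
\section{Estimators}\label{sec:upper}
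%------------------------------------------------------------------
In Subsection~\ref{sec:lip}, we treat Lipschitz maps on general state spaces with unknown marginals. Subsection~\ref{sec:holder} deals with H\"older maps of the torus.

\subsection{Lipschitz maps and cluster matching}\label{sec:lip}
Let $\X,\Y$ be compact metric spaces, let $T:\X\to\Y$ be $L$-Lipschitz with $L\ge1$, and put $\nu\assign T_\#\mu$. We assume that there are $d>0$ and $a_0\ge1$ such that, for both $\mu$ and $\nu$, every ball of radius $r\le1$ has measure between $r^d/a_0$ and $a_0r^d$. Here $d$ need not be an integer. We regard $a_0$ and the diameters as fixed. We also allow localization errors: the recorded positions $\tilde X^i_j,\tilde Y^i_j$ may be any points within distance $\eta\ge0$ of $X^i_j,Y^i_j$.

A Lipschitz map sends an unusually tight cluster of particles to an unusually tight cluster. One such landmark gives only a bounded amount of evidence, but a large cloud contains landmarks of many different shapes. Matching small constellations is a classical device for registering star catalogues under similarity maps \cite{G86}. The following version uses only the Lipschitz bound.

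\begin{definition}[Cluster matching estimator]
Fix $S\in\N$. A pair $(x,y)\in\X\times\Y$ is {\rm admissible} if for every batch $i$ and every $A\subset[M]$ with $|A|\le S$ there is an injection $\tau:A\to[M]$ such that any two pairs $(u,v)$, $(u',v')$ among $(x,y)$ and $(\tilde X^i_j,\tilde Y^i_{\tau(j)})$, $j\in A$, satisfy
\[
|v-v'|\le L|u-u'|+4L\eta .
\]
For $x\in\X$, let $x'$ be a nearest recorded input, and let $\hat T(x)$ be any recorded output $y$ for which $(x',y)$ is admissible.
\end{definition}

Admissibility does not depend on the order of the outputs within a batch. Every true pair $(\tilde X^i_j,\tilde Y^i_j)$ is admissible, so $\hat T$ is well defined. Exhaustive search finds all admissible recorded pairs with $O(N^3M^{2S+2})$ comparisons.

\begin{theorem}[One batch suffices]\label{thm:lip}
Fix $q\ge1$ and $\varepsilon\in(0,1]$. There is $S=S(q,\varepsilon)$ such that for all $N,M\ge1$, $\eta\le M^{-(1+\varepsilon)/d}$, $x\in\X$ and $\rho>56L\eta$,
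\[
\PP\big(|\hat T(x)-T(x)|>\rho\big)\le C\,(NM\rho^d)^{-q}.
\]
In particular, $\E|\hat T(x)-T(x)|\le C\big((NM)^{-1/d}+\eta\big)$ if $q>1/d$.
\end{theorem}

The proof uses the following lemma about one batch, for which we drop the index $i$.

\begin{lemma}\label{lem:embed}
In the setting of Theorem~\ref{thm:lip}, let $z\in\Y$ and $0<\rho<|z-T(x)|$. Put
\[
U\assign B\big(x,\rho/(16L)\big),\qquad V\assign B(z,\rho/2),\qquad n\assign M\rho^d .
\]
Let $E$ be the event that every set of at most $S$ indices $j$ with $X_j\in U$ has an injection $\tau$ into $[M]$ with $Y_{\tau(j)}\in V$ and $|Y_{\tau(j)}-Y_{\tau(j')}|\le L|X_j-X_{j'}|+8L\eta$. For a suitable $S=S(q,\varepsilon)$ there is a constant $n_0\ge2$ such that $\PP(E)\le e^{-cn}$ if $n\le n_0$, and $\PP(E)\le n^{-q}$ if $n>n_0$.
\end{lemma}

\begin{proof}
The sets $U$ and $T^{-1}(V)$ are disjoint, so $1-\nu(V)\ge\max\{1-C\rho^d,\mu(U)\}\ge e^{-C'\rho^d}$. The event $E$ fails if $V$ contains no output and $U$ contains an input. This has probability at least $(1-\nu(V))^M\big(1-(1-\mu(U))^M\big)$, which is at least $cn$ when $n$ is bounded. It remains to treat large $n$.

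\smallskip\noindent\emph{1. Types of clusters.}
Let $k\assign\max\{3,\lceil2/\varepsilon\rceil\}$ and $g\assign\lceil\log_2n\rceil+g_0$, with a constant $g_0\in\N$ chosen in Step~2. A \emph{type} is a vector $u\in\Z^k$ with
\[
u_1+\dots+u_k=g,\qquad|u_a-g/k|\le\frac{g}{2k(k+1)}\quad(a\in[k]).
\]
The number $H$ of types satisfies $c_kg^{k-1}\le H\le g^k$. Put $r(t)\assign(2^{-t}/M)^{1/d}$ and $r_*\assign r\big(\frac gk-\frac g{2k(k+1)}\big)$. Since $u_a\le0.6\,\varepsilon g$ and $M\eta^d\le Cn^{-\varepsilon}$, we have for large $n$
\begin{equation}\label{eq:radii}
8\eta\le r(u_a)\le r_*\le\rho/(32L),\qquad n\,(Mr_*^d)^{k+1}\le n^{-1/(2k)} .
\end{equation}
A tuple $(j_0,\dots,j_k)$ of distinct indices is an \emph{input cluster of type $u$} if $|X_{j_0}-x|\le\rho/(32L)$ and $|X_{j_a}-X_{j_0}|\le r(u_a)$ for $a\in[k]$. It is an \emph{output cluster of type $u$} if all its outputs lie in $V$ and $|Y_{j_a}-Y_{j_0}|\le2Lr(u_a)$ for $a\in[k]$. By \eqref{eq:radii}, input clusters lie in $U$, and an injection as in $E$ maps them to output clusters of the same type.

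For $A\subset[M]$ with $|A|=k+1$, let $w(A)$ be the number of types for which some ordering of $A$ is an output cluster. Put $w_t\assign(k+1)!\,t^{k-1}$. We claim that for all integers $t\ge0$,
\begin{equation}\label{eq:weights}
\sum_A\PP\big(w(A)>w_t\big)\le C\,2^{-g_0}H\,(t+1)^{k-1}2^{-t},
\end{equation}
with $C$ independent of $g_0$. If $w(A)>w_t$, then one ordering of $A$ is a cluster for more than $t^{k-1}$ types. Let $v$ be their componentwise maximum. At most $(\sum_av_a-g+1)^{k-1}$ types lie below $v$, so $\sum_av_a\ge g+t$. Hence there are a type $u$ and $e\in\N_0^k$ with $\sum_ae_a=t$ such that $|Y_{j_a}-Y_{j_0}|\le2Lr(u_a+e_a)$ for all $a$. There are at most $H(t+1)^{k-1}$ choices of $(u,e)$. For each, the expected number of such tuples with $Y_{j_0}\in V$ is at most $Cn2^{-g-t}$. This proves \eqref{eq:weights}.

\smallskip\noindent\emph{2. Half of the types are essentially absent from $V$.}
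We use a deletion argument in the style of \cite{JR02}. Let $0<\gamma\le1/(2k)$ and $t_1\assign\lceil\gamma g\rceil$. Call an index set \emph{exceptional} if it has $k+1$ elements and weight above $w_{t_1}$, or if it has $k+2$ elements whose outputs lie in $V$ and have diameter at most $8Lr_*$. By \eqref{eq:radii} and \eqref{eq:weights}, the expected number of exceptional sets is at most $n^{-\gamma/2}$ for large $n$. Disjoint index sets behave independently. So the probability that there are $S_1\assign\lceil2(q+1)/\gamma\rceil$ disjoint exceptional sets is at most $n^{-q-1}$. Let $Z$ be the union of a maximal disjoint family of exceptional sets, chosen by a fixed rule. Then $Z$ meets every exceptional set, and $|Z|<S_2\assign(k+2)S_1$ except with probability $n^{-q-1}$.

The sets $A$ with $w(A)>0$ that avoid $Z$ have weight at most $w_{t_1}$. They are pairwise disjoint, since the union of two intersecting ones would contain an exceptional set. Let $\Sigma$ be their total weight and $\lambda\assign(4(k+1)!\,t_1^{k-2})^{-1}$. Expanding $e^{\lambda\Sigma}=\prod_A\big(1+(e^{\lambda w(A)}-1)\big)$ as a sum over disjoint families and using independence, we get
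\[
\log\E e^{\lambda\Sigma}\le\sum_A\E\big[(e^{\lambda w(A)}-1)1_{\{w(A)\le w_{t_1}\}}\big]
\le\sum_{t=1}^{t_1}\lambda w_te^{t/4}\sum_A\PP\big(w(A)>w_{t-1}\big)\le C2^{-g_0}\lambda H .
\]
The last constant does not depend on $\gamma$ or $g_0$. Choose $g_0$ so that the right-hand side is at most $\lambda H/4$. Then $\PP(\Sigma>H/2)\le e^{-\lambda H/4}\le e^{-c_kg/\gamma}$. This is at most $n^{-q-1}$ if $\gamma=\gamma(k,q)$ is small. Thus, except with probability $2n^{-q-1}$, we have $|Z|<S_2$, and there is a set $\mathcal U$ of at least $H/2$ types such that every output cluster with a type in $\mathcal U$ meets $Z$.

\smallskip\noindent\emph{3. These types occur in $U$.}
Condition on the indices and positions of the inputs in $T^{-1}(V)$, and on the indices of the inputs in $U$. This fixes $Z$ and $\mathcal U$, while the inputs in $U$ are independent with law $\mu(\cdot\,|\,U)$. Except with probability $e^{-cn}$ there are at least $\lceil M\mu(U)/2\rceil$ of them. We keep exactly that many, a number of order $n$.

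Choose a constant $b_0\in\N$ so large that each annulus with radii $r(u_a+b_0)$ and $r(u_a)$ has $\mu$-measure at least $c\,r(u_a)^d$. Given a type $u$, a fixed tuple is an input cluster with every $X_{j_a}$ in the corresponding annulus around $X_{j_0}$ with probability at least $c2^{-g}n^{-k}\ge c'n^{-k-1}$. This happens for at most $(b_0+1)^k$ types at once. So the expected number of index sets that form an input cluster with a type in $\mathcal U$ is at least $cH$. The union of two intersecting such sets has between $k+2$ and $2k+1$ elements, and its inputs have diameter at most $4r_*$. By \eqref{eq:radii}, the expected number of intersecting pairs tends to zero. Therefore the largest number $\Pi$ of disjoint input clusters with types in $\mathcal U$ satisfies $\E\Pi\ge cH$.

To turn a configuration into one with $\Pi<S_2$, at least $\Pi-S_2$ of the $(k+1)\Pi$ points in its clusters must be changed. By the Cauchy--Schwarz inequality, $d_T(\cdot,\{\Pi<S_2\})^2\ge(\Pi-2S_2)/(k+1)$. Now \eqref{eq:talagrand} and Jensen's inequality give $\PP(\Pi<S_2)\le Ce^{-cH}$.

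Let $S\assign(k+1)S_2$. If $E$ holds and $\Pi\ge S_2$, then there are $S_2$ disjoint output clusters with types in $\mathcal U$. Each meets $Z$, which contradicts $|Z|<S_2$. Since $H\ge c\log^2n$, we conclude that $\PP(E)\le2n^{-q-1}+e^{-cn}+Ce^{-cH}\le n^{-q}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
By summing over dyadic shells, it suffices to bound the probability that $\rho<|\hat T(x)-T(x)|\le2\rho$, for $\rho$ at most the diameter of $\Y$. Cover this shell by $C$ balls $B(z,\rho/4)$ with centres in the shell, and let $U$, $V$, $n$ be as in Lemma~\ref{lem:embed}. Except with probability $e^{-cNn}$, some input lies in $U$, and then $|x'-x|\le\rho/(16L)+\eta$.

Suppose also that $\hat T(x)\in B(z,\rho/4)$. For inputs $X^i_j\in U$, admissibility of $(x',\hat T(x))$ provides injections with $|Y^i_{\tau(j)}-\hat T(x)|\le\rho/8+7L\eta\le\rho/4$. In terms of the true positions, they satisfy the Lipschitz bound up to $8L\eta$. So $E$ holds in every batch. By Lemma~\ref{lem:embed}, this has probability at most $e^{-cNn}$ if $n\le n_0$, and at most $n^{-qN}\le(Nn)^{-q}$ otherwise. Both bounds are at most $C(Nn)^{-q}$. The bound on the expectation follows by integration.
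\end{proof}

\subsection{H\"older maps and correlated counts}\label{sec:holder}
For $\alpha<1$, a ball of radius $h$ is mapped into a ball of radius $Lh^\alpha$. The numbers of particles in the two balls have a squared correlation of order $h^{d(1-\alpha)}$, whatever $M$ is. We detect this correlation across batches and refine from coarse to fine, as in cross-correlation methods for particle images \cite{A91}.

\begin{proposition}\label{prop:holder}
For $\alpha<1$, we have $\mathcal R(N,M)\le C\rho_*$, where $\rho_*\assign(N\Meff)^{-\alpha/d}$.
\end{proposition}

\begin{proof}
Fix $x$. Consider the scales $\rho_l\assign2^{-l}\sqrt d$, $l\ge0$, with $\rho_l\ge\rho_*$, and maximal $\rho_l$-separated sets $\mathcal Z_l\subset\T^d$. For $z\in\mathcal Z_l$, put $U\assign B(x,(\rho_l/L)^{1/\alpha})$ and $V\assign B(z,2\rho_l)$. The statistic
\[
\zeta^i\assign\ell(U)\ell(V)+\frac1M\sum_{j=1}^M\big(1_U(X^i_j)-\ell(U)\big)\sum_{j=1}^M\big(1_V(Y^i_j)-\ell(V)\big)
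\]
does not use the pairing. Expanding the sums gives
\[
\E\zeta^i=\ell\big(U\cap T^{-1}(V)\big),\qquad\Var\zeta^i\le\ell(U)/M+2\ell(U)\ell(V).
\]
The mean is $\ell(U)$ if $|z-T(x)|\le\rho_l$, and it is zero if $|z-T(x)|>3\rho_l$.

Fix an odd integer $G\ge4\alpha/(d(1-\alpha))$. If $N<G$, then $\rho_*\ge c$ and the claim is trivial. Otherwise form $G$ groups of $\lfloor N/G\rfloor$ batches, and let $\hat\zeta_l(z)$ be the median of the group averages of $\zeta^i$. By Chebyshev's inequality, one average has an error of at least $\ell(U)/2$ with probability at most
\[
\frac{C}{NM\rho_l^{d/\alpha}}+\frac{C}{N\rho_l^{d(1-\alpha)/\alpha}}\le C(\rho_*/\rho_l)^{d(1-\alpha)/\alpha}.
\]
For the median, this probability is at most $C(\rho_*/\rho_l)^2$. Call level $l$ \emph{good} if the error of $\hat\zeta_l(z)$ is below $\ell(U)/2$ for each of the boundedly many $z\in\mathcal Z_l\cap B(T(x),13\rho_l)$.

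Let $y_0$ be arbitrary, let $y_l$ maximize $\hat\zeta_l$ on $\mathcal Z_l\cap B(y_{l-1},7\rho_l)$, and let $\hat T(x)$ be the last of these points. By induction, $|y_l-T(x)|\le3\rho_l$ as long as all levels are good. If $l$ is the first bad level, the remaining steps have total length at most $14\rho_l$. Hence
\[
\E|\hat T(x)-T(x)|\le C\rho_*+C\sum_l\rho_l(\rho_*/\rho_l)^2\le C\rho_* .\qedhere
\]
\end{proof}

%------------------------------------------------------------------
\section{Lower bounds}\label{sec:lower}
%------------------------------------------------------------------
Subsection~\ref{sec:blocks} provides elementary measure-preserving maps, which already give the lower bound for tracked data. In Subsection~\ref{sec:prior}, we compose them on all scales to obtain a prior on $\mathcal H^\alpha_L$. Subsection~\ref{sec:saturation} shows that, under this prior, the information in the data stays bounded as $M\to\infty$.

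\subsection{Folding and stirring}\label{sec:blocks}

\begin{lemma}[Folding]\label{lem:fold}
Let $k=4a+1$ with $a\ge1$, and let $1/(kh)\in\N$. There is a $k$-Lipschitz map $F_{k,h}$ of $\T^d$ that preserves $\ell$, moves points by at most $2\sqrt d\,kh$, maps each $h$-cell onto a $kh$-cell by a similarity, and satisfies
\[
\mathcal D_r(f\circ F_{k,h})\ge3^{-d}\,\mathcal D_{kr}(f)\qquad(r\le h).
\]
\end{lemma}

\begin{proof}
Let $F:\R\to\R$ be continuous with $F(0)=0$ and slope $\pm k$ on the intervals $[i,i+1]$. The signs have period $k$ and consist of $a$ blocks $(+,+,-,-)$ followed by one $+$. Then $F(x+k)=F(x)+k$ and $|F(x)-x|\le2k$. One period covers $[0,k]$ exactly $2a+1$ times and $[k,2k]$ exactly $2a$ times, so $F$ preserves Lebesgue measure. Let $F_{k,h}$ apply $x\mapsto hF(x/h)$ in each coordinate.

Each interval $[ki,k(i+2)]$ is the affine image of $2a\ge k/3$ intervals of length two, and all these intervals have disjoint interiors. Any two points at distance at most $k$ lie in a common interval $[ki,k(i+2)]$. Restricting the double integral $\mathcal D_r(f\circ F_{k,h})$ to pairs in a common product of these branches and changing variables gives the last claim.
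\end{proof}

\begin{lemma}[Local perturbations]\label{lem:stir}
There are $\Lambda\ge1$ and $c_V>0$, depending only on $d$, and the following maps for $1/h\in\N$.
\begin{itemize}
\item[i)] If $1/h\ge2$, there are maps $V_\theta$, where $\theta$ assigns a bit $\theta_I$ to each $h$-cell $I$. The restriction of $V_\theta$ to $I$ maps $I$ into itself and depends only on $\theta_I$. Its two versions have $L^1(I)$-distance $c_Vh^{d+1}$.
\item[ii)] If $1/h\ge4\Lambda$, there is a random map $W$, a function of independent variables $\omega_z$ attached to the grid points $z\in h\Z^d/\Z^d$. The value $W(x)$ depends only on the $\omega_z$ with $|z-x|\le\Lambda h$ and has a density bounded by $C_dh^{-d}$. Moreover,
\[
\int\Var f(W(x))\diff x\ge c_d\,\mathcal D_h(f).
\]
\item[iii)] Each $G=V_\theta$ and each realization $G$ of $W$ preserves $\ell$, is $\Lambda$-Lipschitz, moves points by at most $\Lambda h$, and satisfies $\mathcal D_r(f\circ G)\ge c_d\mathcal D_r(f)$ for $r\le h/2$.
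\end{itemize}
\end{lemma}

\begin{proof}
We rescale so that $h=1$, and let the $\omega_z$ be uniform on $[-1,1]^d$.

Let $d\ge2$. Fix a volume-preserving diffeomorphism of the unit cube that equals the identity near the boundary but not everywhere. Let $V_\theta$ apply it in the cells with $\theta_I=1$ and be the identity elsewhere. Next, fix smooth, compactly supported, divergence-free fields $v_a$ with $v_a=e_a$ on $[-1,1]^d$. For example, take $v_a=(\partial_{a'}\psi)e_a-(\partial_a\psi)e_{a'}$, where $a'\ne a$ and $\psi$ is a cut-off version of $x_{a'}$. Let $W$ be the time-one flow of $\epsilon\sum_{z,a}\omega_{z,a}v_a(\cdot-z)$ for a small $\epsilon=\epsilon(d)$. These maps preserve volume and are uniformly bi-Lipschitz. So iii) follows from a change of variables and \eqref{eq:dirichlet}.

Let $z$ be a grid point nearest to $x$. For small $\epsilon$, and whatever the other variables are, the derivative of $\omega_z\mapsto(W(x)-x)/\epsilon$ is within $1/2$ of the identity. This bounds the density of $W(x)$. If the boundedly many other relevant variables are small, the image of this map contains $B(0,1/4)$. So the density is at least $c_d$ on $B(x,\epsilon/4)$. Writing the variance as a double integral and using \eqref{eq:dirichlet} proves ii).

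Let $d=1$. The \emph{zigzag} of an interval traverses that interval three times, with slopes $3,-3,3$. Let $V_\theta$ apply the zigzag in the cells with $\theta_I=1$. Let $W$ apply it on all intervals $[t_z,t_{z+1}]$, where $t_z\assign z+\omega_z/4$. In both cases, the union of two adjacent intervals is the image of an increasing branch with slopes in $\{1,3\}$. Any two points at distance at most $1/2$ lie in such a union, which gives iii). The value $W(x)$ is one of boundedly many expressions $3x-2t_z$ or $2t_z+2t_{z+1}-3x$, each of which has a bounded density. Finally, let $|y-z|\le1/2$ and $x=z+(y-z)/3$. If $|\omega_{z-1}|,|\omega_z|,|\omega_{z+1}|\le1/4$, then $W(x)=y-\omega_z/2$. So the density of $W(x)$ is bounded below on $[y-1/8,y+1/8]$, and integration over $y$ proves the variance bound.
\end{proof}

For $\alpha<1$ and $k\ge5$ with $k\equiv1\pmod 4$, define
\begin{equation}\label{eq:scales}
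\delta\assign1/\lceil k^{\alpha/(1-\alpha)}\rceil,\qquad h\assign\delta/k,\qquad T_\theta\assign F_{k,h}\circ V_\theta .
\end{equation}
Then $\delta\le\min\{h^\alpha,1/2\}$. The map $T_\theta$ is $(\Lambda\delta/h)$-Lipschitz and moves points by at most $C_d\delta$, so $T_\theta\in\mathcal H^\alpha_{C_d}$. Since $F_{k,h}$ is a similarity on each cell,
\begin{equation}\label{eq:separation}
\|T_\theta-T_{\theta'}\|_{L^1}=c_V\,\delta\,h^d\,\#\{I:\theta_I\ne\theta'_I\}.
\end{equation}

\begin{proposition}\label{prop:paired}
For $\alpha\in(0,1]$ and $L\ge C_d$, we have $\mathcal R(N,M)\ge c(NM)^{-\alpha/d}$.
\end{proposition}

\begin{proof}
If $\alpha<1$, take the smallest permitted $k$ with $k^{d/(1-\alpha)}\ge2NM$. If $\alpha=1$, take $\delta=h\assign1/\lceil(2NM)^{1/d}\rceil$ and $T_\theta\assign V_\theta$. In both cases $h^d\le1/(2NM)$ and $\delta\ge c(NM)^{-\alpha/d}$. Let $\theta$ be uniformly distributed. A cell $I$ contains no input with probability at least $1/2$, and the data are then independent of $\theta_I$. By \eqref{eq:separation}, the Bayes risk is at least $c_V\delta/4$.
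\end{proof}

\subsection{A random measure-preserving map}\label{sec:prior}
From now on, let $\alpha<1$. The maps $T_\theta$ are Lipschitz, so a sufficiently large batch reveals $\theta$. To hide it, we perturb $T_\theta$ on all finer scales.

Let $\kappa\ge5$ with $\kappa\equiv1\pmod4$. Let $b$ be a multiple of $\kappa$ so large that
\begin{equation}\label{eq:b}
\Lambda\kappa/b\le\min\{b^{-\alpha},\epsilon_d\},
\end{equation}
where $\epsilon_d>0$ depends only on $d$ and is small enough for the proof of Lemma~\ref{lem:prior}. With $k,\delta,h$ as in \eqref{eq:scales}, put $m\assign k^d$ and, for $j\ge1$,
\[
h_j\assign h\,b^{1-j},\qquad\rho_j\assign\delta\,(\Lambda\kappa/b)^{j-1},\qquad m_j\assign m\,(\kappa/2)^{d(j-1)}.
\]
Here $h_j$ is an input scale, $\rho_j\le h_j^\alpha$ is the corresponding output scale, and $m_j$ measures how much the mass of a cell is diluted.

\begin{definition}[Prior]
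Fix $\theta$. Let $W_1\assign V_\theta$. For $j\ge2$, let $W_j$ be independent random maps from Lemma~\ref{lem:stir}\,ii) at scale $h_j$, with variables $\omega_{j,z}$. Define
\[
G_1\assign F_{k,h},\qquad G_{j+1}\assign G_j\circ W_j\circ F_{\kappa,h_{j+1}},\qquad T\assign\lim_{j\to\infty}G_j .
\]
For $j\ge2$, let $\mathcal F_j$ be generated by the $\omega_{i,z}$ with $i<j$, and let $K_jf(x)\assign\E[f(T(x))\,|\,\mathcal F_j]$.
\end{definition}

\begin{lemma}\label{lem:prior}
The following holds true, with a constant $\vartheta\in(0,1)$ that depends only on $d$.
\begin{itemize}
\item[i)] The limit is uniform, $T\in\mathcal H^\alpha_{C_db^\alpha}$, and $|T(x)-T_\theta(x)|\le c_V\delta/16$ for all $x$.
\item[ii)] The map $G_j$ is $(\rho_j/h_j)$-Lipschitz, and $(G_j)_\#(1_I\cdot\ell)\le\ell/m_j$ for every $h_j$-cell $I$.
\item[iii)] For $j\ge2$, we have $T=G_j\circ\Psi_j$, where $\Psi_j$ preserves $\ell$ and moves points by at most $C_dh_j$. The value $\Psi_j(x)$ depends only on the $\omega_{i,z}$ with $i\ge j$ and $|z-x|\le C_dh_i$, and it has a density bounded by $C_dh_j^{-d}$. The operator $K_j$ has a doubly stochastic kernel $p_j\le C_dh_j^{-d}/m_j$.
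\item[iv)] For $j\ge2$, we have $\|f\|^2-\|K_jf\|^2\ge\vartheta^j\|D_{\rho_j}f\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
i) The Lipschitz constant of $G_j$ is at most $k(\Lambda\kappa)^{j-1}=\rho_j/h_j$, and $W_j\circ F_{\kappa,h_{j+1}}$ moves points by at most $C_dh_j$. Hence the limit is uniform, it preserves $\ell$, and $|T-G_j|\le C_d\rho_j$. Also $|G_2-T_\theta|\le2\sqrt d\,\rho_2$, so $|T-T_\theta|\le C_d\epsilon_d\delta\le c_V\delta/16$. If $h_{j+1}<|x-x'|\le h_j$, then $|T(x)-T(x')|\le C_d\rho_j\le C_db^\alpha|x-x'|^\alpha$. If $|x-x'|>h$, then $|T(x)-T(x')|\le|x-x'|+C_d\delta\le C_d|x-x'|^\alpha$.

ii) The case $j=1$ holds because $F_{k,h}$ is a similarity on $I$. If $I$ is an $h_{j+1}$-cell, then $W_j\circ F_{\kappa,h_{j+1}}$ pushes $1_I\cdot\ell$ to a measure with density at most $\kappa^{-d}$. Its support has diameter at most $\Lambda\sqrt d\,\kappa h_{j+1}\le h_j$, so it is covered by $2^d$ cells of side $h_j$. The claim follows by induction.

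iii) Let $\Psi_j\assign W_j\circ F_{\kappa,h_{j+1}}\circ W_{j+1}\circ\cdots$, which converges as in i). Summing the displacements shows that the point to which $W_i$ is applied lies within $C_dh_i$ of $x$. This gives the claims on displacement and dependence. The bound on the density follows from Lemma~\ref{lem:stir}\,ii) by conditioning on $\Psi_{j+1}$. Pushing this density forward by $G_j$ and using ii) gives the bound on $p_j$.

iv) Let $g\assign f\circ G_j$, with $G_j$ held fixed. Conditioning on $\Psi_{j+1}$ and using that $F_{\kappa,h_{j+1}}\circ\Psi_{j+1}$ preserves $\ell$, we get
\[
\|f\|^2-\|K_jf\|^2=\int\Var g(\Psi_j(x))\diff x\ge\int\Var g(W_j(x))\diff x\ge c_d\,\mathcal D_{h_j}(g).
\]
Now remove the factors of $G_j$ one at a time by Lemmas~\ref{lem:fold} and~\ref{lem:stir}\,iii). They apply because $\kappa^{j-i}h_j\le h_i/2$ for $i<j$. The result is $\mathcal D_{h_j}(g)\ge c_d^j\,\mathcal D_{r}(f)$ with $r=k\kappa^{j-1}h_j=\Lambda^{1-j}\rho_j$, and \eqref{eq:dirichlet} finishes the proof.
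\end{proof}

Since $\vartheta$ does not depend on $\kappa$ or $b$, we may now fix $\kappa\ge8\vartheta^{-3}$ and then $b$ as in \eqref{eq:b}. Both depend only on $d$ and $\alpha$.

\subsection{Saturation}\label{sec:saturation}
Fix $\theta$ and a depth $n\ge2$. Primes denote objects built from an independent copy of the variables $\omega$, with the same $\theta$. Put
\[
R\assign K_n^*K_n',\qquad R_\circ\assign R|_{L^2_0},\qquad\Phi\assign-\log\det(1-R_\circ).
\]
The operator $R$ fixes constants and leaves $L^2_0$ invariant. By Lemma~\ref{lem:prior}\,iii) and iv), $\|R_\circ\|_1$ is bounded and $\|R_\circ\|$ is bounded away from one. These bounds are deterministic but depend on $n$. In particular, $\Phi$ is a well-defined real number.

Let $P_\theta$ be the law of the data when $T$ is drawn from the prior. Let $P^n_\theta$ be the law obtained when, given $\mathcal F_n$, the pairs $(X^i_j,Y^i_j)$ are instead independent with density $p_n$. If all inputs are more than $2C_dh_n$ apart, their images under $\Psi_n$ are independent by Lemma~\ref{lem:prior}\,iii). Hence
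\begin{equation}\label{eq:tv}
\|P_\theta-P^n_\theta\|_{\mathrm{TV}}\le C(NM)^2h_n^d\longrightarrow0\qquad(n\to\infty).
\end{equation}
The next lemma applies the cycle expansion of Bai and Hsing \cite{BH05} to two independent copies of the kernel; see also \cite{JWX25,GWX26}.

\begin{lemma}\label{lem:second}
For all $N$ and $M$, we have $\KL(P^n_\theta\,|\,\ell^{\otimes2NM})\le\log\E e^{N\Phi}$.
\end{lemma}

\begin{proof}
Write $p=p_n$ and $s_Mp(\boldsymbol x,\boldsymbol y)\assign\frac1{M!}\sum_\sigma\prod_jp(x_j,y_{\sigma(j)})$. Given $\mathcal F_n$, this is the density of one batch. By Jensen's inequality, the divergence is at most $\log\E a_M^N$, where
\[
a_M\assign\langle s_Mp,s_Mp'\rangle_{L^2}=\frac1{M!}\sum_\sigma\ \prod_{\gamma\text{ cycle of }\sigma}\tr R^{|\gamma|}.
\]
The same formula holds for $a^\circ_i\assign\langle s_i(p-1),s_i(p'-1)\rangle_{L^2}$ with $R_\circ$ in place of $R$. Put $a_0=a_0^\circ\assign1$. Since $\tr R^l=1+\tr R_\circ^l$, the exponential formula for permutations gives
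\[
(1-t)\sum_{M\ge0}a_Mt^M=\exp\sum_{l\ge1}\frac{t^l}l\tr R_\circ^l=\frac1{\det(1-tR_\circ)}=\sum_{i\ge0}a_i^\circ t^i .
\]
So $a_M=a_0^\circ+\dots+a^\circ_M$. For fixed $n$, the right-hand side is analytic and uniformly bounded on a deterministic disc of radius larger than one. Hence $a_M\to e^\Phi$ uniformly as $M\to\infty$. Finally, $p$ and $p'$ are independent and identically distributed, so
\[
\E\big[a^\circ_{i_1}\cdots a^\circ_{i_N}\big]=\big\|\E\big[s_{i_1}(p-1)\otimes\dots\otimes s_{i_N}(p-1)\big]\big\|_{L^2}^2\ge0 .
\]
Thus $\E a_M^N$ increases with $M$ and is bounded by its limit $\E e^{N\Phi}$.
\end{proof}

The kernels $p_n$ concentrate on the graph of $T$ as $n\to\infty$, so deterministic bounds on $\Phi$ are of no use. The essential point is that averaging over two independent maps gives a bound that is uniform in $n$.

\begin{proposition}[Determinant estimate]\label{prop:det}
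There are $c,C,k_0$, depending only on $d$ and $\alpha$, such that for all $k\ge k_0$, all $\theta$ and all $n\ge2$,
\[
\E\exp(cm\Phi)\le\exp(Cm\delta^{-d}).
\]
\end{proposition}

The proof is given in Appendix~\ref{sec:app}. It follows that $N$ batches carry at most of order $N\delta^{-d}$ bits about $\theta$, which has $m\delta^{-d}$ bits.

\begin{theorem}[Saturation]\label{thm:saturation}
Let $\alpha<1$ and $L\ge C_db^\alpha$. Then $\mathcal R(N,M)\ge cN^{-\alpha/(d(1-\alpha))}$ for all $N,M\ge1$.
\end{theorem}

\begin{proof}
Let $k\ge k_0$ be the smallest permitted integer with $m=k^d\ge C_1N$, where $C_1$ is a large constant. Then $\delta\ge cN^{-\alpha/(d(1-\alpha))}$. Lemma~\ref{lem:second}, Jensen's inequality and Proposition~\ref{prop:det} give
\[
\KL(P^n_\theta\,|\,\ell^{\otimes2NM})\le CN\delta^{-d},
\]
with $C$ independent of $C_1$, $M$ and $n$. There are $h^{-d}=m\delta^{-d}$ cells. Let $\Theta$ be a maximal set of bit vectors, any two of which differ in at least a quarter of the cells. By Hoeffding's bound on the volume of a Hamming ball, $\log|\Theta|\ge m\delta^{-d}/8$.

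By Fano's inequality, every test among $(P^n_\theta)_{\theta\in\Theta}$ has average error probability at least $1-(CN\delta^{-d}+\log2)/\log|\Theta|$. This is at least $1/2$ if $C_1$ is large. By \eqref{eq:tv}, the same bound holds for $(P_\theta)_{\theta\in\Theta}$.

Given an estimator $\hat T$, let $\hat\theta\in\Theta$ minimize $\|\hat T-T_{\hat\theta}\|_{L^1}$. If $\hat\theta\ne\theta$, then $\|\hat T-T_\theta\|_{L^1}\ge c_V\delta/8$ by \eqref{eq:separation}, and so $\|\hat T-T\|_{L^1}\ge c_V\delta/16$ by Lemma~\ref{lem:prior}\,i). The Bayes risk is therefore at least $c_V\delta/32$, and the prior is supported in $\mathcal H^\alpha_L$.
\end{proof}

%------------------------------------------------------------------
\section{Conclusion and outlook}\label{sec:conclusion}
%------------------------------------------------------------------
We have found the minimax rate for estimating a measure-preserving H\"older or Lipschitz map, and its transfer operator, from any number of unpaired batches of any size. Lipschitz dynamics can be recovered from one batch at the rate of tracked data. For every smaller H\"older exponent, a batch is worth at most of order $N^{\alpha/(1-\alpha)}$ pairs.

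The maps in the proof of Theorem~\ref{thm:saturation} are not invertible. Our upper bounds apply to H\"older homeomorphisms, but we do not know whether the rate improves on that subclass, or whether saturation occurs there for every $\alpha<1$ when $d\ge2$.

A second question is computational. Cluster matching runs in polynomial time, but the exponent from our proof is far too large for practical use. It would be useful to know whether the entropic transport estimator of \cite{BBSSS24}, with a vanishing regularization parameter, attains the rates found here in some range of $N$ and $M$.

%------------------------------------------------------------------
\appendix
\section{Proof of Proposition~\ref{prop:det}}\label{sec:app}
%------------------------------------------------------------------
In the series $\Phi=\sum_l\tr R_\circ^l/l$, we control finitely many terms by positivity. The rest depends on the eigenvalues of $R_\circ$ near one, which we control through the martingale $R_j\assign K_j^*K'_j$, $2\le j\le n$. Note that $R_n=R$. Throughout, $k_0$ is as large as needed, and no constant depends on $k$, $\theta$, $j$ or $n$.

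The first lemma is modelled on Berman's moment method for local times \cite{B73}. Double stochasticity lets us use the bound on the conditional density in such a way that the estimate is linear in the number of conditioning points.

\begin{lemma}[Traces]\label{lem:traces}
For every $l\ge1$ there is $c_l>0$ with $\E\exp(c_lm\tr R^l)\le2^{m\delta^{-d}}$.
\end{lemma}

\begin{proof}
The kernel $P(x,x')\assign\int p_n(x,y)p'_n(x',y)\diff y$ is doubly stochastic, and
\[
\tr R^l=\int P(x_1,x_2)\cdots P(x_{l-1},x_l)P(x_l,x_1)\diff x_1\cdots\diff x_l\ge0 .
\]
We claim that there is an even function $\psi\ge0$ with $\int\psi\le C/m\le1$ and the following property. If $\Omega$ is a finite product of values of $P$ whose second arguments lie in a finite set $A$, then
\begin{equation}\label{eq:lnd}
\E[P(x,x')\,\Omega]\le\Big(C\delta^{-d}+\sum_{a\in A}\psi(x'-a)\Big)\E\Omega .
\end{equation}
Let $j\in\{2,\dots,n\}$ be the first index for which $x'$ is more than $2C_dh_j$ away from $A$, and let $j=n$ if there is none. Condition on $\mathcal F_n$ and $\mathcal F'_j$. By Lemma~\ref{lem:prior}\,iii), $p'_n(x',\cdot)$ is then independent of $\Omega$, and its mean is $p'_j(x',\cdot)\le Ch_j^{-d}/m_j$. For $j=2$, this is at most $C\delta^{-d}$. For $j>2$, some $a\in A$ is within $2C_dh_{j-1}$ of $x'$. Thus \eqref{eq:lnd} holds with $\psi\assign\sum_{j\ge3}Ch_j^{-d}m_j^{-1}1_{B(0,2C_dh_{j-1})}$.

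Fix such an $\Omega$ and put $Q\assign(C\delta^{-d}+|A|\int\psi)\,\E\Omega$. For $i\ge2$ and $\varphi\ge0$, let
\[
\tau_i(\varphi)\assign\E\Big[\Omega\int P(x_1,x_2)\cdots P(x_{i-1},x_i)\,\varphi(x_i-x_1)\diff x_1\cdots\diff x_i\Big].
\]
Apply \eqref{eq:lnd} to the factor $P(x_{i-1},x_i)$, with the set $A\cup\{x_2,\dots,x_{i-1}\}$. Integrating out the remaining free variables by stochasticity gives
\[
\tau_i(\varphi)\le Q\int\varphi+\sum_{i'=2}^{i-1}\tau_{i'}(\varphi*\psi).
\]
By induction, $\tau_i(\varphi)\le2^{i-2}Q\int\varphi$. Applying \eqref{eq:lnd} in the same way to the factor $P(x_l,x_1)$ yields
\[
\E[\Omega\tr R^l]\le Q+\sum_{i=2}^l\tau_i(\psi)\le2^{l-1}Q .
\]
The power $(\tr R^l)^r$ is an integral of products $\Omega$ with $|A|\le rl$. Hence
\[
\E(\tr R^l)^{r+1}\le\frac{C_l}m\,(m\delta^{-d}+r)\,\E(\tr R^l)^r\qquad(r\ge0).
\]
With $c_l\assign1/(2C_l)$, the exponential moment is at most $\sum_r\binom{m\delta^{-d}+r-1}r2^{-r}=2^{m\delta^{-d}}$.
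\end{proof}

From now on, the $R_j$ are restricted to $L^2_0$, and we abbreviate $D_{\rho_j}$ by $D_j$. Each martingale increment splits into a part that is always small and a Hilbert--Schmidt part with Gaussian tails.

\begin{lemma}[Increments]\label{lem:increments}
There is an integer $q=q(d,\alpha)\ge2$ such that for $2\le j<n$,
\[
R_{j+1}-R_j=D_j(A_j+B_j)D_j,\qquad\|A_j\|_q\le Cm_j^{-1/3},\qquad\|B_j\|_2\le\beta_j ,
\]
where the random variables $\beta_j$ satisfy $\E\exp(cm_j\beta_j^2)\le2$.
\end{lemma}

\begin{proof}
Since $1/h\le2k^{1/(1-\alpha)}$, we can choose $q$ with $h_j^{-d}\le m_j^{q/6}$ for all $k$ and $j$. We condition on $\mathcal F_j$ and $\mathcal F_j'$. The increment is then a function of the independent variables $\zeta_z\assign(\omega_{j,z},\omega'_{j,z})$.

\smallskip\noindent\emph{1. Localization.}
We have $K_{j+1}=HU_{G_j}$ and $K_j=(\E H)U_{G_j}$, where $Hf(x)\assign\E[f(\Psi_j(x))\,|\,W_j]$. With $\Xi\assign H^*H'$, this gives
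\[
R_{j+1}-R_j=U_{G_j}^*(\Xi-\E\Xi)\,U_{G_j'} .
\]
The row of $H$ at $x$ is the push-forward of the law of $\Psi_{j+1}(x)$ under $W_j\circ F_{\kappa,h_{j+1}}$, which preserves $\ell$. By Lemma~\ref{lem:prior}\,iii), $H$ and hence $\Xi$ have doubly stochastic kernels that are bounded by $Ch_j^{-d}$ and vanish at distance more than $Ch_j$ from the diagonal. Their rows at $x$ depend only on the $\zeta_z$ with $|z-x|\le Ch_j$.

Order the grid points and put $\Xi_z\assign\E[\Xi\,|\,\zeta_{z'},z'\le z]-\E[\Xi\,|\,\zeta_{z'},z'<z]$, so that $\Xi-\E\Xi=\sum_z\Xi_z$. Each $\Xi_z$ is centred and depends only on the $\zeta_{z'}$ with $|z'-z|\le Ch_j$. Its kernel is bounded by $Ch_j^{-d}$, is supported in $O_z\times O_z$ with $O_z\assign B(z,Ch_j)$, and integrates to zero in each variable. Thus $\|\Xi_z\|_2\le C$ and $\Xi_z=\Pi_z\Xi_z\Pi_z$, where $\Pi_z$ is the orthogonal projection onto the functions with mean zero and support in $O_z$. Put $J_z\assign\Pi_zU_{G_j}D_j^{-1}$. Then
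\[
Z\assign D_j^{-1}(R_{j+1}-R_j)D_j^{-1}=\sum_zZ_z,\qquad Z_z\assign J_z^*\,\Xi_z\,J_z' .
\]

\smallskip\noindent\emph{2. Bounds on $J_z$.}
We claim that
\begin{equation}\label{eq:J}
\|J_z\|^2\le C/m_j,\qquad\Big\|\sum_zJ_z^*J_z\Big\|\le C,
\end{equation}
and likewise for $J'_z$. By Lemma~\ref{lem:prior}\,ii), $G_j(O_z)$ lies in a ball of radius $C_2\rho_j$, and $C_2\rho_j<1/4$ for $k\ge k_0$. Let $g\assign D_j^{-1}f$ and
\[
e(y)\assign\rho_j^{-d}\int_{B(y,2C_2\rho_j)}|g(y)-g(y')|^2\diff y' .
\]
By \eqref{eq:dirichlet}, $\int e\le C\|f\|^2$. If $\bar g$ is the mean of $g$ on the above ball, then
\[
\|J_zf\|^2\le\int_{O_z}|g\circ G_j-\bar g|^2\diff\ell\le C\int_{O_z}e\circ G_j\diff\ell .
\]
The first bound in \eqref{eq:J} now follows from Lemma~\ref{lem:prior}\,ii). The second follows because the $O_z$ have bounded overlap and $G_j$ preserves $\ell$.

\smallskip\noindent\emph{3. Typical size.}
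By \eqref{eq:J}, both $\sum_zZ_zZ_z^*$ and $\sum_zZ_z^*Z_z$ have norm at most $C/m_j$ and trace at most $Ch_j^{-d}/m_j^2$. So their square roots have Schatten $q$-norm at most $Cm_j^{-1/2}h_j^{-d/q}\le Cm_j^{-1/3}$. Split the grid into boundedly many classes, within each of which the $Z_z$ depend on disjoint sets of variables. Applying \eqref{eq:khintchine} to each class gives $\E\|Z\|_q\le C_3m_j^{-1/3}$. Hence $\mathcal A\assign\{\zeta:\|Z(\zeta)\|_q\le2C_3m_j^{-1/3}\}$ has probability at least $1/2$.

\smallskip\noindent\emph{4. Deviations.}
Given $\zeta$, let $\lambda$ be a measure on $\mathcal A$ attaining $d_T(\zeta,\mathcal A)$. Put $A_j\assign\int Z(\tilde\zeta)\diff\lambda(\tilde\zeta)$, which satisfies the claimed bound by convexity. The remainder is
\[
B_j=\sum_zJ_z^*\Delta_zJ'_z,\qquad\Delta_z\assign\int\big(\Xi_z(\zeta)-\Xi_z(\tilde\zeta)\big)\diff\lambda(\tilde\zeta).
\]
By Step~1, $\|\Delta_z\|_2\le C\sum_{|z'-z|\le Ch_j}\lambda(\tilde\zeta_{z'}\ne\zeta_{z'})$. Write $B_j$ as the product of the row $(J_z^*)_z$ and the column $(\Delta_zJ_z')_z$. Then \eqref{eq:J} gives
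\[
\|B_j\|_2^2\le C\sum_z\|\Delta_zJ_z'\|_2^2\le\frac C{m_j}\,d_T(\zeta,\mathcal A)^2\eqqcolon\beta_j^2 ,
\]
and \eqref{eq:talagrand} finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:det}]
Put $\Gamma\assign2\vartheta^{-2}$ and $\mathcal B\assign\sum_{j=2}^{n-1}\Gamma^j\beta_j^2$. Our choice of $\kappa$ gives $m_j\ge m(4\vartheta^{-3})^{j-1}$, so $m\Gamma^j\le C2^{-j}m_j$. By Lemma~\ref{lem:increments} and convexity of the exponential,
\begin{equation}\label{eq:Bmoment}
\E\exp(cm\mathcal B)\le2 .
\end{equation}
For $k\ge k_0$ and $j\ge2$, the same lemma and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:tails}
\sum_{i\ge j}\|A_i\|_q\le\vartheta^j/4,\qquad\Big(\sum_{i\ge j}\beta_i\Big)^2\le2\Gamma^{-j}\mathcal B .
\end{equation}
We work on the complexification of $L^2_0$ and bound $\Phi$ for each realization.

\smallskip\noindent\emph{1. Schatten norm.}
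We have $\|R_2\|_2^2\le\int p_2^2\le C\delta^{-d}$. Summing the increments and using \eqref{eq:tails}, we can write $R_\circ=A+B$ with $\|A\|_q\le1$ and $\|B\|_2^2\le C(\delta^{-d}+\mathcal B)$. Since $\|B\|\le\|R_\circ\|+\|A\|\le2$, it follows that
\begin{equation}\label{eq:schatten}
\|R_\circ\|_q^q\le C(\delta^{-d}+\mathcal B).
\end{equation}

\smallskip\noindent\emph{2. Small eigenvalues of $\mathcal L\assign\re(1-R_\circ)$.}
Since $\re\langle K_jf,K_j'f\rangle\le(\|K_jf\|^2+\|K'_jf\|^2)/2$, Lemma~\ref{lem:prior}\,iv) gives $\re(1-R_j)\ge\vartheta^jD_j^2$. Let $2\le j\le n$. We have $\|D_iD_j^{-1}\|\le1$ for $i\ge j$, so \eqref{eq:tails} yields
\[
D_j^{-1}\mathcal LD_j^{-1}\ge\tfrac34\vartheta^j-\tilde B_j
\]
with a self-adjoint $\tilde B_j$ satisfying $\|\tilde B_j\|_2^2\le2\Gamma^{-j}\mathcal B$. This operator has at most $32\cdot2^{-j}\mathcal B$ eigenvalues above $\vartheta^j/4$. Hence, as quadratic forms,
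\[
\mathcal L\ge\tfrac12\vartheta^jD_j^2\quad\text{on a subspace of codimension at most }32\cdot2^{-j}\mathcal B .
\]
This also holds for $j>n$, because then $\mathcal L\ge\vartheta^nD_n^2\ge\vartheta^jD_j^2$.

Let $\mathcal N(t)$ be the number of eigenvalues of $\mathcal L$ below $t<1$, and put $t_j\assign\frac12\vartheta^j(2^{-j}\rho_j/\delta)^2$. This is a decreasing geometric sequence that depends only on $d$ and $\alpha$. The symbol of $\frac12\vartheta^jD_j^2$ is below $t_j$ only at the frequencies $0<|\xi|<2^{-j}/\delta$, of which there are at most $C2^{-j}\delta^{-d}$. By the min-max principle, $\mathcal N(t_j)\le C2^{-j}(\delta^{-d}+\mathcal B)$. Therefore
\begin{equation}\label{eq:counting}
\int_0^{t_2}\mathcal N(t)\,\frac{\mathrm dt}t\le\sum_{j\ge2}\mathcal N(t_j)\log\frac{t_j}{t_{j+1}}\le C(\delta^{-d}+\mathcal B).
\end{equation}

\smallskip\noindent\emph{3. The determinant.}
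Let $\lambda_i$ be the eigenvalues of $R_\circ$ with algebraic multiplicity. Then $|\lambda_i|<1$ and $\Phi=-\sum_i\log|1-\lambda_i|$. Lidskii's theorem gives $\sum_i\lambda_i^l=\tr R^l-1$, and Weyl's inequality gives $\sum_i|\lambda_i|^q\le\|R_\circ\|_q^q$. For $|\lambda|<1$, Taylor expansion shows that
\[
-\log|1-\lambda|\le\re\sum_{l=1}^{q-1}\frac{\lambda^l}l+C|\lambda|^q-1_{\{|\lambda|>1/2\}}\log|1-\lambda| .
\]
Let $\mathcal V$ be the spectral subspace of $R_\circ$ for the eigenvalues with $|\lambda_i|>1/2$. Its dimension $r$ is at most $2^q\|R_\circ\|_q^q$. Let $\mu_1,\dots,\mu_r>0$ be the eigenvalues of the compression of $\mathcal L$ to $\mathcal V$. At most $\mathcal N(t)$ of them lie below $t$. The Ostrowski--Taussky inequality, applied to $(1-R_\circ)|_{\mathcal V}$, gives
\[
-\sum_{|\lambda_i|>1/2}\log|1-\lambda_i|\le\sum_{i=1}^r\log\frac1{\mu_i}\le r\log\frac1{t_2}+\int_0^{t_2}\mathcal N(t)\,\frac{\mathrm dt}t .
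\]
Together with \eqref{eq:schatten} and \eqref{eq:counting}, we obtain
\[
\Phi\le\sum_{l=1}^{q-1}\tr R^l+C(\delta^{-d}+\mathcal B).
\]
The assertion follows from Lemma~\ref{lem:traces}, \eqref{eq:Bmoment} and H\"older's inequality.
\end{proof}

\end{document}
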